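\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\renewcommand{\Re}{\mathfrak{Re}}

\newtheorem{remark}{Remark}

\title{A short proof of the Hood--Bindel bound on transient growth
 for constant delay differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
 Hood and Bindel bounded the fundamental solution of a stable delay
 equation $\dot u(t)=Au(t)+Bu(t-\tau)$, with $A$ Hermitian and negative
 definite, in terms of an integral over a finite segment and an explicit
 remainder. Their proof moves the Laplace inversion integral onto a
 logarithmic curve, which must be shown to avoid the spectrum. We prove the
 same bound, with the same constants, without leaving a vertical line.
 Because $A$ is Hermitian, its resolvent along that line is the Laplace
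 transform of a unitary group, and the oscillatory part of the inversion
 integral can be done in closed form. The argument also gives a sharper
 remainder, and it holds at all positive times.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{A short proof of the Hood--Bindel bound}
{A short proof of the Hood--Bindel bound}

\section{Introduction}
\label{sec-intro}

Models with delayed feedback are usually studied near an equilibrium by
linearizing. The eigenvalues of the linear problem decide whether a small
disturbance dies out in the end, but they do not say how large it becomes
first. If it becomes large, the linear model may cease to apply before the
decay sets in. One therefore wants computable bounds on solutions at finite
times.

For ordinary differential equations, such bounds come from the norm of the
resolvent~\cite{trefethen2005spectra}, and this approach extends to
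differential-algebraic equations~\cite{embreekeeler}. For delay differential
equations (DDEs), Lyapunov--Krasovskii functionals are used
in~\cite{plischke2005}, and pseudospectra of a discretized generator
in~\cite{green2006}. Hood and Bindel~\cite{hoodbindel} work directly with the
characteristic matrix. Their main theorem concerns a stable equation with one
constant delay whose undelayed coefficient is Hermitian and negative definite.
It bounds the fundamental solution by the undelayed propagator, an integral
over a finite segment, and a remainder of order $e^{x_0t}/t$ with $x_0<0$. To
obtain the factor $1/t$, they construct a contour with logarithmic branches,
show that the (generally infinite) spectrum lies to its left, and justify
moving the inversion integral onto it~\cite[Lemmas 4.2 and 4.3]{hoodbindel}.
They also try the vertical line $\Re z=x_0$, but their estimate there lacks
the factor $1/t$~\cite[Remark 4]{hoodbindel}. We know of no other proof of
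their theorem.

We show that the vertical line is enough. The contour and the two lemmas about
it are replaced by one estimate, proved by exchanging two integrals and
applying Jensen's inequality. All the integrals converge absolutely. The only
fact about DDEs that we quote is the textbook criterion for exponential
stability, from which~\cite{hoodbindel} also starts.

Several ingredients are borrowed. Subtracting the undelayed resolvent, cutting
the integral at a finite height, and using a Neumann series above that height
all come from~\cite{hoodbindel}, which in turn
follows~\cite[Chapter 1]{hale1993}. The representation of a resolvent as a
Laplace transform is standard~\cite[Chapter II]{engelnagel}. The iterated
convolutions below are those of the Dyson--Phillips series~\cite{phillips1953};
see~\cite{huseynovmahmudov} for perturbation series in the presence of delay.
Rewriting an oscillatory tail as a Laplace integral is a classical device for
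the sine and cosine integrals~\cite[\S 6.7]{dlmf}. Our contribution is to
combine these so that the contour is not needed and no constant is lost.

Section~\ref{sec-prelim} states the theorem of Hood and Bindel and recalls the
inversion formula. Section~\ref{sec-upper} contains the proof, followed by
remarks on the sharper remainder and on non-Hermitian coefficients.
Section~\ref{sec-conc} is a brief conclusion.

\section{Preliminaries}
\label{sec-prelim}

We consider the equation
\begin{equation}\label{eq-dde}
 \dot u(t)=Au(t)+Bu(t-\tau),\qquad A,B\in\bbC^{n\times n},\quad \tau>0.
\end{equation}
Its fundamental solution $\Psi$ is the matrix solution with $\Psi(t)=0$ for
$t<0$ and $\Psi(0)=I$. Put
\[
 T(z)=zI-A-Be^{-\tau z},\qquad R(z)=(zI-A)^{-1},\qquad F(z)=T(z)^{-1}-R(z).
\]
Let $\alpha(A)$ be the largest real part of an eigenvalue of $A$, and let
$\alpha(T)$ be the largest real part of a zero of $\det T$. All norms are
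2-norms. Here is the result to be proved, with its hypotheses written out.

\begin{theorem}[Hood and Bindel~\cite{hoodbindel}, Theorem 4.4]
\label{thm-HB}
 Let $A$ be Hermitian, and let $\alpha(A)$ and $\alpha(T)$ be negative.
 Suppose that $y_0>0$ and $\eta$ satisfy
 \begin{equation}\label{eq-hyp}
  1<\eta y_0<\min\bigg\lbrace \frac{y_0}{\|B\|},\,
     e^{-\alpha(T)\tau},\,e^{-\alpha(A)\tau}\bigg\rbrace,
 \end{equation}
 and set $x_0=-\tau^{-1}\log(\eta y_0)$ and $q=\eta\|B\|$. Then
 \[
  \|\Psi(t)\|\le\|e^{At}\|+e^{x_0t}I_0+e^{x_0t}\frac{C}{t/\tau}
  \qquad\forall t\ge\tau,
 \]
 where
 \begin{equation}\label{eq-constants}
  I_0=\frac{1}{2\pi}\int_{-y_0}^{y_0}\|F(x_0+iy)\|\,dy,
  \qquad
  C=\frac{q\sqrt{(\tau y_0)^{-2}+1}}{\pi(1-q)}.
 \end{equation}
\end{theorem}

Since $\eta y_0=e^{-\tau x_0}$, the upper inequalities in~(\ref{eq-hyp}) say
exactly that
\begin{equation}\label{eq-hyp2}
 x_0>\max\lbrace\alpha(A),\alpha(T)\rbrace
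 \qquad\text{and}\qquad
 q=\frac{\|B\|e^{-\tau x_0}}{y_0}<1.
\end{equation}
The lower inequality says that $x_0<0$, and we will not need it.

The one quoted result is the following. It is the usual stability criterion
(see~\cite[Proposition 1.6]{MichielsNiculescu}
or~\cite[Chapters 1 and 7]{hale1993}) applied to $e^{-\gamma t}\Psi(t)$. It is
purely qualitative. Its standard proof uses complex analysis, but nothing
after it does.

\begin{proposition}\label{thm-stability}
 For each $\gamma>\alpha(T)$ there is a constant $K$ such that
 $\|\Psi(t)\|\le Ke^{\gamma t}$ for all $t\ge0$.
\end{proposition}

Thus we may take Laplace transforms in~(\ref{eq-dde}) for $\Re z>\alpha(T)$,
and the transform of $\Psi$ is $T(z)^{-1}$. Likewise the transform of $e^{At}$
is $R(z)$ for $\Re z>\alpha(A)$. If $x_0$ exceeds both abscissas, then
$e^{-x_0t}(\Psi(t)-e^{At})$, extended by zero to $t<0$, is continuous and
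integrable, with Fourier transform $F(x_0+iy)$. Provided this transform is
integrable, which we check below, Fourier inversion gives
\begin{equation}\label{eq-inversion}
 \Psi(t)-e^{At}=\frac{1}{2\pi}\int_{-\infty}^{\infty}F(z)e^{zt}\,dy,
 \qquad z=x_0+iy,\quad t\ge0.
\end{equation}

\section{Upper bounds for equations with constant delay}
\label{sec-upper}

Throughout this section $z=x_0+iy$, with $x_0$ fixed. The part $|y|\le y_0$
of~(\ref{eq-inversion}) accounts for $I_0$. The rest will be expanded in
powers of $B$, and the lemma estimates one term of the expansion.

\begin{lemma}\label{thm-tail}
 Let $A$ be Hermitian, $x_0,s\in\bbR$, and $y_0>0$. For every integer $k\ge1$,
 \[
  \bigg\|\int_{|y|\ge y_0}\big(R(z)B\big)^kR(z)\,e^{iys}\,dy\bigg\|
  \le\frac{2\,(\|B\|/y_0)^k}{\sqrt{k^2+y_0^2s^2}}.
 \]
\end{lemma}
\begin{proof}
 The matrix $M_0(v)=-ie^{iv(x_0I-A)}$ is unitary for real $v$, and for $y>0$
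 direct integration gives
 \begin{equation}\label{eq-unitary}
  R(z)=\int_0^\infty e^{-yv}M_0(v)\,dv.
 \end{equation}
 Products of Laplace transforms correspond to convolutions, so
 \[
  \big(R(z)B\big)^kR(z)=\int_0^\infty e^{-yv}M_k(v)\,dv,
  \qquad
  M_k(v)=\int_0^vM_0(v-w)BM_{k-1}(w)\,dw,
 \]
 and $\|M_k(v)\|\le\|B\|^kv^k/k!$ by induction. Multiply by $e^{iys}$ and
 integrate over $y\ge y_0$. The double integral converges absolutely because
 $\int_{y_0}^\infty y^{-k-1}\,dy<\infty$, so we may integrate in $y$ first:
 \begin{align*}
  \bigg\|\int_{y_0}^\infty\big(R(z)B\big)^kR(z)\,e^{iys}\,dy\bigg\|
  &=\bigg\|\int_0^\infty M_k(v)\,\frac{e^{-y_0(v-is)}}{v-is}\,dv\bigg\|\\
  &\le\frac{(\|B\|/y_0)^k}{k}\int_0^\infty\frac{v}{\sqrt{v^2+s^2}}\;p(v)\,dv.
 \end{align*}
 Here $p(v)=y_0^kv^{k-1}e^{-y_0v}/(k-1)!$ is a probability density with mean
 $k/y_0$. The function $v/\sqrt{v^2+s^2}$ is concave for $v>0$, so by Jensen's
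 inequality the last integral is at most $k/\sqrt{k^2+y_0^2s^2}$. This gives
 half of the stated bound. Since $R(x_0-iy)=R(x_0+iy)^\ast$, the range
 $y\le-y_0$ is handled in the same way, with $M_0^\ast$ and $-s$ in place of
 $M_0$ and $s$.
\end{proof}

Summing over $k$ gives the main result.

\begin{theorem}\label{thm-main}
 Let $A$ be Hermitian, let $x_0\in\bbR$ and $y_0>0$ satisfy~(\ref{eq-hyp2}),
 and define $I_0$ and $C$ by~(\ref{eq-constants}). Then for all $t>0$,
 \[
  \|\Psi(t)-e^{At}\|\le e^{x_0t}\big(I_0+r(t)\big),
  \qquad
  r(t):=\frac1\pi\sum_{k=1}^\infty\frac{q^k}{\sqrt{k^2+y_0^2(t-k\tau)^2}}
  \le\frac{C}{t/\tau}.
 \]
 In particular, Theorem~\ref{thm-HB} holds.
\end{theorem}
\begin{proof}
 Let $|y|\ge y_0$. As $A$ is Hermitian, $\|R(z)\|\le1/|y|$, and therefore
 $\|R(z)Be^{-\tau z}\|\le qy_0/|y|\le q<1$. The Neumann series for
 $T(z)^{-1}=(I-R(z)Be^{-\tau z})^{-1}R(z)$ gives
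 \[
  F(z)e^{zt}=e^{x_0t}\sum_{k=1}^\infty
     e^{-k\tau x_0}\big(R(z)B\big)^kR(z)\,e^{iy(t-k\tau)}.
 \]
 The $k$th term of the sum has norm at most $q^ky_0/y^2$. Hence $F$, which is
 continuous on the whole line, is integrable on it,
 formula~(\ref{eq-inversion}) is valid, and the series may be integrated term
 by term. By Lemma~\ref{thm-tail} with $s=t-k\tau$, the range $|y|\ge y_0$
 contributes at most $e^{x_0t}r(t)$ to the norm of~(\ref{eq-inversion}). The
 range $|y|\le y_0$ contributes at most $e^{x_0t}I_0$. Finally, by the
 Cauchy--Schwarz inequality,
 \[
  \frac t\tau=k+\frac{y_0(t-k\tau)}{\tau y_0}
  \le\sqrt{k^2+y_0^2(t-k\tau)^2}\;\sqrt{1+(\tau y_0)^{-2}},
 \]
 and $\sum_{k\ge1}q^k=q/(1-q)$ gives $r(t)\le C/(t/\tau)$.
\end{proof}

\begin{remark}
 The remainder $r(t)$ improves on both remainders that~\cite{hoodbindel}
 pairs with $I_0$. First, $\pi r(t)\le\sum_{k\ge1}q^k/k=-\log(1-q)\le q/(1-q)$,
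 which recovers the vertical-line bound~\cite[(4.3)]{hoodbindel}. Second, if
 $B\ne0$, dominated convergence gives
 \[
  \lim_{t\to\infty}t\,r(t)=\frac{q}{\pi(1-q)y_0}
  =\frac{C\tau}{\sqrt{1+\tau^2y_0^2}}.
 \]
 So for large $t$ the last term in Theorem~\ref{thm-HB} is reduced by the
 factor $\sqrt{1+\tau^2y_0^2}$. This is about $4.4$ for the values $\tau=0.2$
 and $y_0=21.4214$ used in~\cite[Example 2]{hoodbindel}. The term containing
 $I_0$ is unchanged.
\end{remark}

\begin{remark}
 For general $A$, let $\beta$ be the norm of its skew-Hermitian part, as
 suggested in~\cite[Remark 4]{hoodbindel}, and take $y_0>\beta$. Then
 $\|M_0(v)\|\le e^{\beta|v|}$ for real $v$. Formula~(\ref{eq-unitary}) holds for
 $y>\beta$, and for $y<-\beta$ it holds with $e^{-|y|v}$ and $-M_0(-v)$ in place
 of $e^{-yv}$ and $M_0(v)$. It follows that $\|R(z)\|\le1/(|y|-\beta)$ for
 $|y|>\beta$, and the bound on $M_k(v)$ gains a factor $e^{\beta v}$. Both proofs
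 then go through, and Theorem~\ref{thm-main} holds with $y_0$ replaced by
 $y_0-\beta$ in~(\ref{eq-hyp2}), in $r(t)$, and in $C$, but not in $I_0$.
\end{remark}

\section{Conclusion}
\label{sec-conc}

The upper bound of Hood and Bindel follows from Fourier inversion on a single
vertical line. On that line the $k$th term of the Neumann series oscillates
with frequency $t-k\tau$, and the unitary group generated by $iA$ makes the
resulting cancellation explicit. The factor $\sqrt{(\tau y_0)^{-2}+1}$, which
in the original proof bounds the element of arc length on a logarithmic curve,
comes here from the Cauchy--Schwarz inequality. Omitting that last step leaves
the sharper remainder $r(t)$.

\end{document}
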